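# The Communication Cost of Resilient Nash Equilibrium Seeking in Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an aggregative game, agents who trust one another can seek the Nash equilibrium (NE) by exchanging an estimate of one aggregate. The resilient algorithm of Gadjov and Pavel, which combines an observation graph with a communication graph, exchanges estimates of all $N$ actions. We ask whether resilience requires this. Under their graph conditions and their $D$-local adversaries, it nearly does. On suitable undirected networks, every deterministic algorithm with accuracy $\varepsilon\le1/N$ sends $N^{1-o(1)}\log(1/\varepsilon)$ bits over some edge, however long it runs. This is tight up to a factor $N^{o(1)}$. If instead there are at most $D$ adversaries in total, then $4D+1$ numbers per edge and iteration suffice on the same networks, and the agents reproduce full-information gradient play exactly. They do so by recovering the aggregate as the median eigenvalue of a small symmetric matrix.

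## I. Introduction

In demand management, vehicle charging and Cournot competition, an agent's cost depends on the other agents only through the sum of their actions. Distributed NE seeking algorithms for these aggregative games exchange an estimate of the sum, so the size of a message does not grow with the population [2]. They rely on every agent forwarding correct data.

Gadjov and Pavel [1] removed that reliance for general strongly monotone games. In their model each action is observed directly by some agents, every node is $(2D+1)$-information robust, and each truthful agent has at most $D$ adversarial neighbours. Their agents estimate and filter all $N$ actions separately. They do so even in the formation example of [1], where distant robots interact only through their average position. It is natural to try to filter partial sums instead. The difficulty is that different neighbours hold sums of different actions, so no majority vote is available. We determine whether this difficulty can be overcome.

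In the consensus literature, trimming [3] gives agreement but does not preserve the sum. The function calculation methods of [4] and [5] recover every individual value, using up to $N$ scalar rounds or messages of dimension $N$. Randomized committees make aggregation cheap on complete networks [6]. Lower bounds for fault-tolerant summation are known for crash failures when the running time is limited [7]. We know of no such bound for locally bounded adversaries on robust graphs.

In the coding literature, a sum of inputs that are each held by $2D+1$ workers can be decoded from one message per worker [8]. This has been extended to a layer of possibly adversarial relays [9], and errors on a bounded number of edges are treated in [10]. These schemes deliver the sum to a trusted receiver. Closest to our algorithm is the secret dissemination scheme SNEAK of Shah, Rashmi and Ramchandran [11], which is based on product-matrix codes. Its "propagating dealer" condition has the same form as information robustness.

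*Contributions.* Our main result is a lower bound of $N^{1-o(1)}$ per edge under the graph and adversary conditions of [1]. It holds for every $D\ge1$, for well-conditioned quadratic games, and for all deterministic algorithms, even those that know the network. We then show that the adversary model is the cause. With at most $D$ adversaries in total, we compute the exact aggregate using $4D+1$ numbers per edge, with no trusted agent, randomness or cryptography. At accuracy $1/N$, the two models cost $N^{1\pm o(1)}$ and $O(D\log^2N)$ bits per edge, respectively.

Section II states the problem and Section III develops the graph constructions. Section IV proves the lower bound. The algorithm is given in Section V, analyzed in Section VI and illustrated in Section VII. Section VIII concludes.

### A. Notation and Terminology

The Euclidean norm is $\|\cdot\|$, and $\Pi_\Omega$ is the projection onto $\Omega$. For vectors $u,v$, let $u\circ v=\frac12(uv^T+vu^T)$. Logarithms are in base 2. Throughout, $D\ge1$ is an integer and
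$$r=2D+1.$$
A *block* is a set of $r$ nodes. A *thick path* is a sequence of disjoint blocks in which every node of a block is adjacent to every node of the next block.

## II. Problem Formulation

Each agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R$ and has a private cost
$$J_i(x)=f_i(x_i,\sigma(x)),\qquad \sigma(x)=\sum_{m\in\mathcal N}x_m .$$
The pseudo-gradient $F$ therefore has components $F_i(x)=\partial J_i/\partial x_i=\phi_i(x_i,\sigma(x))$, where $\phi_i$ is known to agent $i$.

**Assumption 1.** Each $\Omega_i$ is a nonempty closed interval, $f_i$ is continuously differentiable, and $J_i$ is convex in $x_i$. The map $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega=\prod_i\Omega_i$.

The NE $x^*$ is then unique, and $x^*=\Pi_\Omega(x^*-\alpha F(x^*))$ for every $\alpha>0$ [12]. We call a game *normalized* if Assumption 1 holds with $\mu=1/2$ and $L=2$, and every $\Omega_i$ has integer endpoints in $[0,N]$.

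Agents exchange messages over a communication graph $\mathcal G_c$ and see true actions over an observation graph $\mathcal G_o$. Let $\mathcal O_m$ be the set of agents who observe $x_m$. It always contains $m$. The set of adversarial agents is $\mathcal A$, and all other agents are truthful.

**Definition 1** ([1], [3]). Node $m$ is *$r$-information robust* if, for every $S$ with $\mathcal O_m\subseteq S\subsetneq\mathcal N$, some node outside $S$ has at least $r$ neighbours in $S$ in the graph $\mathcal G_c$. The set $\mathcal A$ is *$D$-local* if every truthful agent has at most $D$ neighbours in $\mathcal A$. It is *$D$-total* if $|\mathcal A|\le D$.

**Assumption 2.** The graph $\mathcal G_c$ is undirected, $N\ge r$, and an agent observes only itself and some of its neighbours. Every node is $r$-information robust.

The next assumption is the counterpart of [1, Assumption 3]. Adversaries may lie freely, but they still minimize their own costs.

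**Assumption 3.** Adversarial agents may collude, know everything, and send arbitrary messages, including different messages to different neighbours. At each iteration, $i\in\mathcal A$ updates its action by
$$x_i[k+1]=\Pi_{\Omega_i}\big(x_i[k]-\alpha F_i(x[k])\big),\tag{1}$$
where $\alpha>0$ is the step size of the algorithm.

An *algorithm* runs for a fixed number of iterations, each made of finitely many synchronous rounds. The messages and actions of a truthful agent are deterministic functions of its own cost and action set, its observations, and the messages it has received. These functions may depend on both graphs, on $D$ and on the required accuracy. Message lengths are fixed in advance, and a missing message is read as zero.

**Definition 2.** An algorithm is *$\varepsilon$-accurate* against a class of sets $\mathcal A$ if every truthful agent ends with $|x_i-x_i^*|\le\varepsilon$. This must hold for every normalized game, every $x[0]\in\Omega$, every $\mathcal A$ in the class, and every behaviour allowed by Assumption 3.

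If messages are bit strings, the *bit load* is the largest total number of bits sent in one direction over one edge. If messages are real vectors, the *real load* is the corresponding number of real numbers. In that case we require the rules to be continuous in the observations and received messages, since otherwise one number could encode everything.

---
**Objective:** Determine the load needed for $\varepsilon$-accuracy on networks satisfying Assumption 2, against $D$-local and against $D$-total adversaries.

---

## III. Information Robust Graphs

We first recall how information robustness lets one value cross the network. We then build a network on which each action can cross separately, but the sum has no cheap route.

### A. Layers

The following is the usual propagation argument, as in [13], [14].

**Lemma 1.** Let Assumption 2 hold and let $S\supseteq\mathcal O_m$ for some $m$.

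1. We have $|S|\ge r$. There is a partition of $\mathcal N$ into layers $\mathcal L_0=S,\mathcal L_1,\dots,\mathcal L_\ell$ such that each $i\notin S$ has a set $\mathcal P_i$ of $r$ neighbours in earlier layers, called its *parents*.
2. Let $\mathcal A$ be $D$-local and let all truthful agents in $S$ hold a value $z$. If, layer by layer, each agent takes the median of the values sent by its parents, then every truthful agent obtains $z$.

*Proof.* Let $\mathcal L_t$ consist of the remaining nodes with at least $r$ neighbours in earlier layers. By Definition 1 it is nonempty until all nodes are used. Either $S=\mathcal N$ or some node has $r$ neighbours in $S$, so $|S|\ge r$. By induction, a truthful agent outside $S$ receives $z$ from at least $D+1$ of its $2D+1$ parents, so the median is $z$. ∎

Applying Lemma 1 to each action separately gives $\sigma(x)$ to every truthful agent, using $N$ numbers per edge. We call this *flooding*.

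### B. A set system

Fix an integer $c\ge2$. Let $\mathcal M=\{0,1\}^{c\times c}$ and $K=|\mathcal M|=2^{c^2}$. A *pattern* is a subset of $\mathcal M$ obtained in one of two ways:

- by prescribing all entries of one row, or
- by choosing one position in every row and prescribing the entries in those positions.

There are $\nu=c2^c+(2c)^c\le2(2c)^c$ patterns. Each matrix lies in exactly $h=c+c^c$ of them, and $6\le h\le\nu$. For $f\in\mathcal M$, let
$$Y_f=\{m\in\mathcal M:\ \text{every row of }m\text{ differs from the same row of }f\}.$$
A pattern is *$f$-pure* if it is contained in $Y_f$ or disjoint from $Y_f$.

This is the list non-equality example of Mehlhorn and Schmidt [15]. Our use of it follows the rank method of Razborov [16] and Gál [17].

**Lemma 2.** For every $f$, each $m\in\mathcal M$ lies in an $f$-pure pattern. Moreover, every $\delta\in\mathbb R^{\mathcal M}$ satisfies
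$$\|\delta\|^2\le\sum_{f\in\mathcal M}\Big(\sum_{m\in Y_f}\delta_m\Big)^2.\tag{2}$$

*Proof.* If $m\notin Y_f$, prescribe a row on which $m$ and $f$ agree. This pattern is disjoint from $Y_f$. If $m\in Y_f$, prescribe in each row one entry of $m$ that differs from $f$. This pattern is contained in $Y_f$.

The matrix whose rows are the indicators of the sets $Y_f$ is the $c$-th Kronecker power of the $2^c\times2^c$ matrix $\mathbf 1\mathbf 1^T-I$. That matrix is symmetric, with eigenvalues $2^c-1$ and $-1$. All singular values of its Kronecker power are therefore at least 1, which gives (2). ∎

### C. The hard network

The network $\mathcal H_c$ is undirected, and every agent observes all of its neighbours. It has four kinds of nodes.

*Sources.* There is one node for each $m\in\mathcal M$.

*Modules.* Let $p=\{v,w\}$ be a pair of distinct patterns for which $\mathcal M_p=v\cap w$ is nonempty. Module $p$ is a thick path consisting of blocks $B_{p,m}$, $m\in\mathcal M_p$, followed by blocks $T_{p,m}$, $m\in\mathcal M_p$. Source $m$ is adjacent to all nodes of $B_{p,m}$.

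*Gates.* For each source $m$, list the patterns containing it as $v_1,\dots,v_h$, and write $T^m_{s,t}=T_{\{v_s,v_t\},m}$ for $s<t$. Put $G^m_{s,s+1}=T^m_{s,s+1}$. For $t\ge s+2$, add a new block $G^m_{s,t}$, called a gate. Join each of its nodes to

- $D$ nodes of $G^m_{s,t-1}$,
- $D$ nodes of $G^m_{s+1,t}$, and
- one node of $T^m_{s,t}$.

These three blocks are the *inputs* of the gate. The arrangement adapts the recursive majority construction of Hirt and Maurer [18].

*Backbone.* The backbone is one more thick path. For each module or gate node $z$, it has a block $C_z$ whose nodes are all adjacent to $z$. For each source $m$, it has a block $C_m$ that is completely joined to $G^m_{1,h}$. For every $p$, the blocks $C_z$ with $z\in\bigcup_mB_{p,m}$ are placed consecutively. The blocks $C_m$ come last.

Each source accounts for $2r\binom h2$ module nodes and at most $r\binom h2$ gate nodes. Adding the backbone gives
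$$81K\le N\le K\Big(1+r+3r(r+1)\tbinom h2\Big)\le2r^2\nu^2K.\tag{3}$$

Let $U_p$ consist of the nodes $z\in\bigcup_mB_{p,m}$ together with their blocks $C_z$. *Mark* every edge that leaves some $U_p$ and does not end at a source. From $U_p$, there are $r^2$ such edges along the module and at most $2r^2$ along the backbone. The set $\Gamma$ of marked edges therefore satisfies
$$2|\Gamma|\le3r^2\nu^2.\tag{4}$$

**Lemma 3.** The network $\mathcal H_c$ satisfies Assumption 2 and has minimum degree at least $r$.

*Proof.* Every node is adjacent to a whole block, which gives the degree bound. Let $S\supseteq\mathcal O_i$, and suppose that no node outside $S$ has $r$ neighbours in $S$. We must show that $S=\mathcal N$.

If $S$ contains a backbone block, then it contains the whole backbone, hence all modules and gates, hence all sources. This settles the case where $i$ is not a source, since such a node is adjacent to a whole backbone block.

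If $i$ is a source $m$, then $S$ contains $B_{p,m}$, and hence all of module $p$, whenever $m\in\mathcal M_p$. Each gate node has $r$ neighbours in its inputs. By induction on $t-s$, the set $S$ contains every $G^m_{s,t}$. It therefore contains the backbone block $C_m$. ∎

For $f\in\mathcal M$, let $\mathcal A_f$ consist of

- all sources,
- every module $\{v,w\}$ for which neither $v$ nor $w$ is $f$-pure, and
- every gate $G^m_{s,t}$ for which none of $v_s,\dots,v_t$ is $f$-pure.

**Lemma 4.** The set of sources is $D$-local, and so is every $\mathcal A_f$. If module $p$ is outside $\mathcal A_f$, then $\mathcal M_p$ is contained in $Y_f$ or disjoint from $Y_f$.

*Proof.* No node is adjacent to two sources, which proves the first claim. The last claim holds because $\mathcal M_p$ lies in an $f$-pure pattern.

Now let $\mathcal A=\mathcal A_f$. For all $s<t$, including $t=s+1$, the block $G^m_{s,t}$ is truthful exactly when some $v_u$ with $s\le u\le t$ is $f$-pure. Consequently, a gate that has a truthful input is truthful. We check each kind of truthful node.

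A node of $C_z$ can have only $z$ as an adversarial neighbour. A node of $C_m$ has none, because $G^m_{1,h}$ is truthful by Lemma 2.

A truthful module node is adjacent only to its own module, the backbone, gates of which its block is an input, and at most one source. Only the source is adversarial.

A node of a truthful gate $G^m_{s,t}$ can have adversarial neighbours only in the three inputs. Let $v_u$ be $f$-pure with $s\le u\le t$. If $s<u<t$, the first two inputs are truthful. If $u=s$, the first and third are. If $u=t$, the second and third are. So at most one input is adversarial, and it supplies at most $D$ neighbours. ∎

## IV. Lower Bound for Local Adversaries

Fix an agent $g$ in the last backbone block. Neither $g$ nor any of its neighbours lies in a set $U_p$. For $\theta\in[0,1]^{\mathcal M}$, define a game by
$$\begin{aligned}
J_m&=\tfrac12(x_m-\theta_m)^2, &\Omega_m&=[0,1] &&(m\in\mathcal M),\\
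J_g&=\tfrac12x_g^2-x_g\big(\sigma(x)-x_g\big)/\sqrt K, &\Omega_g&=[0,K],\\
J_i&=\tfrac12x_i^2, &\Omega_i&=\{0\} &&\text{otherwise.}
\end{aligned}$$
For $x,x'\in\Omega$ we have $F(x)-F(x')=(I-ab^T)(x-x')$. Here $a$ is the coordinate vector of $g$, and $b$ is the indicator of $\mathcal M$ divided by $\sqrt K$. These are orthogonal unit vectors, so the game is normalized. Its NE satisfies
$$x_m^*=\theta_m,\qquad x_g^*=\frac1{\sqrt K}\sum_{m\in\mathcal M}\theta_m.\tag{5}$$
We always start with $x_m[0]=\theta_m$ at the sources and with zero elsewhere. Adversarial sources then never move under (1).

Given an algorithm, let $\mathrm{Ref}(\theta)$ be its execution on this game when the adversaries are exactly the sources and they send only zeros. Let $\tau(\theta)$ list all messages on marked edges in that execution. The next lemma shows that these few edges must carry enough to recover every source's action.

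**Lemma 5.** Let the algorithm be $\varepsilon$-accurate against $D$-local sets. If $\tau(\theta)=\tau(\theta')$, then $\|\theta-\theta'\|\le2\varepsilon K$.

*Proof.* Fix $f\in\mathcal M$. Let $\theta^f$ equal $\theta'$ on $Y_f$ and $\theta$ elsewhere. Run the algorithm on the game $\theta^f$ with adversary set $\mathcal A_f$, and let every adversary send what it sends in $\mathrm{Ref}(\theta)$. This is allowed by Lemma 4.

Let $U$ be the union of the sets $U_p$ over truthful modules $p$ with $\mathcal M_p\subseteq Y_f$. We claim that

- every agent in $U$ behaves as in $\mathrm{Ref}(\theta')$, and
- every truthful agent outside $U$ behaves as in $\mathrm{Ref}(\theta)$.

We argue by induction on the rounds, by checking that each agent has the same data as in the execution named for it.

The costs of truthful agents do not depend on the parameter. An agent in $U$ observes only sources in $Y_f$, where $\theta^f=\theta'$. By Lemma 4, a truthful agent outside $U$ observes only sources outside $Y_f$, where $\theta^f=\theta$. The only other action that can be nonzero is $x_g$. It is observed only outside $U$, and by induction it is as in $\mathrm{Ref}(\theta)$.

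Now consider earlier messages. Those sent from $U$ are as in $\mathrm{Ref}(\theta')$. Those sent from outside $U$, including by adversaries, are as in $\mathrm{Ref}(\theta)$. A message that crosses the boundary of $U$ and reaches a truthful agent either uses a marked edge or is a zero sent by a source. In both cases it is the same in the two reference executions. This proves the claim.

Agent $g$ thus ends with the same action as in $\mathrm{Ref}(\theta)$. That action is within $\varepsilon$ of $x_g^*$ in both games, so (5) gives
$$\Big|\sum_{m\in Y_f}(\theta'_m-\theta_m)\Big|\le2\varepsilon\sqrt K.$$
This holds for all $K$ choices of $f$, and (2) completes the proof. ∎

**Theorem 1.** Let $D\ge1$, $c\ge2$ and $0<\varepsilon\le1/N$, where $N$ is the size of $\mathcal H_c$. Put
$$\beta=\frac{N}{96\,r^4(2c)^{4c}}.$$
Consider any algorithm on $\mathcal H_c$ that is $\varepsilon$-accurate against $D$-local sets.

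1. If it sends bits, its bit load is at least $\frac12\beta\log(1/\varepsilon)$.
2. If it sends real numbers, its real load is at least $\beta$.

For fixed $D$, we have $\beta=N^{1-o(1)}$ as $c\to\infty$.

*Proof.* By (3) and (4),
$$\frac K{2|\Gamma|}\ge\frac N{6r^4\nu^4}\ge\beta.$$

Let the bit load be $\Lambda$. Then $\tau$ takes at most $2^{2|\Gamma|\Lambda}$ values. By Lemma 5, that many balls of radius $2\varepsilon K$ cover the unit cube in $\mathbb R^K$. A ball of radius $R$ in $\mathbb R^K$ has volume at most $(R\sqrt{2\pi\mathrm e/K})^K$. Using (3) and $\varepsilon\le1/N$, each of our balls has volume at most
$$(9\varepsilon\sqrt K)^K\le(\varepsilon\sqrt N)^K\le\varepsilon^{K/2}.$$
Hence $2|\Gamma|\Lambda\ge\frac K2\log(1/\varepsilon)$, which proves the first claim.

Let the real load be $\Lambda$. Then $\tau$ is a continuous map from the cube to $\mathbb R^{2|\Gamma|\Lambda}$. Suppose that $2|\Gamma|\Lambda<K$. The Borsuk–Ulam theorem says that a continuous map from a sphere in $\mathbb R^K$ to a space of smaller dimension than $K$ identifies two antipodal points. Apply it to the sphere inscribed in the cube. We obtain $\tau(\theta)=\tau(\theta')$ with $\|\theta-\theta'\|=1>2\varepsilon K$, contrary to Lemma 5. This proves the second claim.

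Finally, $c\le\sqrt{\log N}$, so $(2c)^{4c}=2^{O(\sqrt{\log N}\log\log N)}$. ∎

**Remark 1.** The cost is incurred in executions where the adversaries only send zeros and play their equilibrium actions. It comes from having to exclude the $K$ possible attacks $\mathcal A_f$. Waiting for a visible inconsistency before sending more data therefore does not help.

**Remark 2.** The sets $\Omega_i=\{0\}$ only prevent agents from using their actions as uncounted messages. The proof also applies with $\Omega=\mathbb R^N$, as in [1], provided these agents stay at zero. They do so under gradient steps.

## V. Proposed Algorithm

We now assume that $\mathcal A$ is $D$-total. Data will move backwards through the layers of Lemma 1, towards a root, and no filtering takes place on the way. Instead, the messages conserve a symmetric matrix that each adversary can alter only in a restricted manner.

Give each agent a public vector $\psi_i\in\mathbb R^r$ such that any $r$ of these vectors are linearly independent. One choice is $\psi_i=(1,i,\dots,i^{2D})^T$. For a set $Q$ of $r$ agents, let $(\psi_i^Q)_{i\in Q}$ be the dual basis of $(\psi_i)_{i\in Q}$, so that
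$$\sum_{i\in Q}\psi_i(\psi_i^Q)^T=I.\tag{6}$$

For each $m$, fix a set $Q_m\subseteq\mathcal O_m$ of $r$ observers. Fix any $r$ agents as *roots*. For each root $\rho$, the set consisting of $\rho$ and its neighbours contains $\mathcal O_\rho$. Use it as $\mathcal L_0$ in Lemma 1 to obtain layers and parents for that root.

---
**Algorithm 1:** Resilient aggregative NE seeking, iteration $k$

---
**1.** Each agent $i$ forms the vector
$$s_i^0=\sum_{m:\ i\in Q_m}x_m[k]\,\psi_i^{Q_m}.$$

Steps 2–4 are run for all roots $\rho$ in parallel.

**2.** The layers are processed in the order $\mathcal L_\ell,\dots,\mathcal L_0$. Agent $i$ has received a number $y_{ij}$ from each $j$ with $i\in\mathcal P_j$, and sets
$$s_i=s_i^0+\sum_{j:\ i\in\mathcal P_j}y_{ij}\psi_j.\tag{7}$$
If $i\notin\mathcal L_0$, it writes $s_i=\sum_{j\in\mathcal P_i}y_{ji}\psi_j$ and sends the number $y_{ji}$ to parent $j$.

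**3.** Each neighbour $i$ of $\rho$ sends $s_i$ to $\rho$. From the vectors received and its own, the root forms $M=\sum_{i\in\mathcal L_0}\psi_i\circ s_i$. It computes the median of the $r$ eigenvalues of $M$.

**4.** The root sends this number to its neighbours. It is passed on by medians, as in Lemma 1.

**5.** Agent $i$ lets $z_i[k]$ be the median of the $r$ numbers obtained from the roots, and updates
$$x_i[k+1]=\Pi_{\Omega_i}\big(x_i[k]-\alpha\,\phi_i(x_i[k],z_i[k])\big).$$

---

Step 1 encodes replicated inputs in the spirit of [8]. Step 2 is the transpose of the forwarding rule of SNEAK [11], which spreads shares outwards from a dealer. Unlike the filter of [1], the algorithm needs the layers and the sets $Q_m$ to be chosen beforehand. Theorem 1 permits the same preparation.

## VI. Convergence Analysis

We first describe everything the adversaries can do to the matrix $M$.

**Lemma 6.** If the root $\rho$ is truthful, there are vectors $w_a\in\mathbb R^r$ such that
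$$M=\sigma(x[k])\,I+\sum_{a\in\mathcal A}\psi_a\circ w_a.\tag{8}$$

*Proof.* For every agent, truthful or not, define $s_i$ by (7) from the messages it actually receives. Define $\tilde s_i$ from the messages it actually sends:

- if $i\notin\mathcal L_0$, then $\tilde s_i=\sum_{j\in\mathcal P_i}y_{ji}\psi_j$;
- if $i$ is a neighbour of $\rho$, then $\tilde s_i$ is the vector it reports;
- $\tilde s_\rho=s_\rho$.

Truthful agents have $\tilde s_i=s_i$. Let
$$Z=\sum_{j\notin\mathcal L_0}\ \sum_{i\in\mathcal P_j}y_{ij}\,\psi_i\circ\psi_j.$$
By (6), $\sum_i\psi_i\circ s_i^0=\sigma(x[k])I$. Since $\psi_i\circ\psi_j=\psi_j\circ\psi_i$, we obtain
$$\sum_i\psi_i\circ s_i=\sigma(x[k])I+Z,\qquad\sum_i\psi_i\circ\tilde s_i=M+Z.$$
Subtracting gives (8) with $w_a=\tilde s_a-s_a$. ∎

**Lemma 7.** If $|\mathcal A|\le D$, the median eigenvalue of the matrix (8) is $\sigma(x[k])$.

*Proof.* The vectors orthogonal to all $\psi_a$, $a\in\mathcal A$, form a subspace $V$ of dimension at least $D+1$. For $u\in V$ we have $u^TMu=\sigma(x[k])\|u\|^2$.

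Suppose that $D+1$ eigenvalues exceed $\sigma(x[k])$. Since the space has dimension $2D+1$, the span of their eigenvectors contains a nonzero $u\in V$. Then $u^TMu>\sigma(x[k])\|u\|^2$, a contradiction. In the same way, at most $D$ eigenvalues are smaller than $\sigma(x[k])$. ∎

**Theorem 2.** Let Assumptions 1–3 hold, let $\mathcal A$ be $D$-total, and let $0<\alpha<2\mu/L^2$. In each iteration, Algorithm 1 sends at most $4D+1$ numbers in each direction of each edge, and every truthful agent obtains $z_i[k]=\sigma(x[k])$. For every $x[0]\in\Omega$,
$$\|x[k]-x^*\|\le q^k\|x[0]-x^*\|,\qquad q=\sqrt{1-2\alpha\mu+\alpha^2L^2}<1.$$

*Proof.* For one root, each direction of an edge carries at most one number, except that an edge into the root carries $r$. A directed edge enters at most one root. The total is therefore at most $r+(r-1)=4D+1$.

By Lemmas 6 and 7, a truthful root computes $\sigma(x[k])$. By Lemma 1, this value reaches every truthful agent. At least $D+1$ roots are truthful, so $z_i[k]=\sigma(x[k])$.

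All agents therefore follow (1). The projection is nonexpansive, and Assumption 1 gives
$$\|x-x^*-\alpha(F(x)-F(x^*))\|^2\le q^2\|x-x^*\|^2$$
for $x\in\Omega$. The rate follows. ∎

**Remark 3.** The step size and the rate per iteration do not depend on the graphs. An iteration takes $2\ell+2$ rounds, where $\ell$ is the largest depth of a root's layering. The identity $z_i[k]=\sigma(x[k])$ does not use (1), and it remains true if $\mathcal A$ changes between iterations. Vector actions can be aggregated one coordinate at a time.

**Theorem 3.** On every network satisfying Assumption 2, and for every $0<\varepsilon\le1/N$, there are $\varepsilon$-accurate algorithms with the following loads. The implied constants are absolute.

| Adversaries | Real load | Bit load |
|---|---|---|
| $D$-total | $O(D\log\frac1\varepsilon)$ | $O(D\log N\log\frac1\varepsilon)$ |
| $D$-local | $O(N\log\frac1\varepsilon)$ | $O(N\log N\log\frac1\varepsilon)$ |

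*Proof.* See the Appendix. ∎

For fixed $D$, Theorems 1 and 3 show that the optimal bit load on $\mathcal H_c$ against $D$-local adversaries is $N^{1\pm o(1)}\log(1/\varepsilon)$, uniformly in $\varepsilon\le1/N$.

## VII. Example

We trace the computation at one root. Let $D=1$, and let $\mathcal G_c=\mathcal G_o$ be the complete graph on five nodes with the edge $\{1,5\}$ removed. Take $\psi_1,\psi_2,\psi_3$ to be the coordinate vectors, $\psi_4=(1,1,1)$ and $\psi_5=(1,2,3)$. Let $Q_m=\{1,2,3\}$ for $m\le4$ and $Q_5=\{2,3,5\}$. All actions equal 1, so $\sigma=5$. Step 1 gives
$$s_1^0=(4,0,0),\quad s_2^0=(-2,5,0),\quad s_3^0=(-3,0,5),\quad s_4^0=0,\quad s_5^0=(1,0,0).$$

For root 1, agent 5 has parents 2, 3 and 4. Since $s_5=-\psi_2-\psi_3+\psi_4$, it sends them $-1$, $-1$ and $1$. Then
$$s_2=(-3,3,-3),\qquad s_3=(-4,-2,2),\qquad s_4=(1,2,3).$$
Truthful reports give $M=5I$. If agent 4 reports $(2,3,-2)$ instead, the root obtains
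$$M=\begin{bmatrix}6&1&-2\\1&6&-2\\-2&-2&0\end{bmatrix}.$$
Every entry is now wrong. The eigenvalues are $-1$, $5$ and $8$, so their median is still the aggregate.

## VIII. Conclusion

Whether an aggregative game can be solved resiliently with little communication depends on how the adversaries are counted. With at most $D$ around each truthful agent, some information robust networks require nearly a full action profile to cross a single edge. With at most $D$ in total, $4D+1$ numbers per edge and iteration suffice.

The lower bound is asymptotic, concerns worst-case networks, and does not cover randomized algorithms. It also uses the fact that the definition of a $D$-local set in [1] and [3] restricts only the neighbourhoods of truthful agents. We leave open the cost with randomization, the cost when all neighbourhoods are restricted, and the extension of Theorem 2 to directed graphs.

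## Appendix

### Proof of Theorem 3

Take $\alpha=1/8$, so that $q=\sqrt{15}/4$. Let $d_k=\|x[k]-x^*\|$. In a normalized game, $d_0\le N^{3/2}\le\varepsilon^{-3/2}$.

*Real messages.* Use Algorithm 1 in the $D$-total case. In the $D$-local case, use flooding followed by the same action update. All rules are continuous, and $d_k\le q^kd_0$. Hence $O(\log(1/\varepsilon))$ iterations suffice, which gives both real loads.

*Rounding.* Let $\gamma=2^{-1/32}$ and $\Delta_k=2^{-\lfloor k/32\rfloor}$. Then $q<\gamma$ and $\gamma^k\le\Delta_k\le2\gamma^k$. Every observer of $m$ rounds $x_m[k]$ down to a multiple $\hat x_m[k]$ of $\Delta_k$. The endpoints of the action sets are integers, so $\hat x[k]\in\Omega$.

Suppose that the truthful agents learn $\sigma(\hat x[k])$. They update using $\phi_i(\hat x_i[k],\sigma(\hat x[k]))=F_i(\hat x[k])$, while the adversaries follow (1). Then
$$d_{k+1}\le q\,d_k+\alpha L\sqrt N\,\Delta_k .$$
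It follows that $d_k=O(N^{3/2}\gamma^k)$, so $O(\log(1/\varepsilon))$ iterations again suffice.

Set $\hat x[-1]=0$. The numbers
$$n_m[k]=\frac{\hat x_m[k]-\hat x_m[k-1]}{\Delta_k}$$
are integers known to the observers of $m$. By the bounds on $d_k$ and $d_{k-1}$, they have magnitude $O(N^{3/2})$. These bounds use only the aggregates of earlier iterations. By induction on $k$, it is therefore enough to deliver $\Sigma=\sum_mn_m[k]$ in iteration $k$. Flooding does this with $O(N\log N)$ bits per edge, which proves the $D$-local bound.

*Finite fields.* For the $D$-total bound, choose a prime $P=N^{O(1)}$ larger than $N$ and larger than twice the bound on $|\Sigma|$. Then $\Sigma$ is determined by its residue modulo $P$.

Run the aggregation in Algorithm 1 over $\mathbb F_P$, with inputs $n_m[k]$ and $\psi_i=(1,i,\dots,i^{2D})^T$. Let $\mathbf e_1$ be the first coordinate vector, and in Step 1 replace $\psi_i^{Q_m}$ by $\mathbf e_1\mathbf e_1^T\psi_i^{Q_m}$. The proof of Lemma 6 gives, at a truthful root,
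$$M=\Sigma\,\mathbf e_1\mathbf e_1^T+\sum_{a\in\mathcal A}\psi_a\circ w_a .$$

In place of computing eigenvalues, the root searches for $z\in\mathbb F_P$ and a set $\mathcal A'$ of at most $D$ agents such that
$$u^TMu=z\,u_1^2\quad\text{whenever }u^T\psi_a=0\text{ for all }a\in\mathcal A'.$$
The pair $(\Sigma,\mathcal A)$ passes this test. Suppose that $(z,\mathcal A')$ also passes. Let $u\in\mathbb F_P^r$ be the coefficient vector, constant term first, of the polynomial $\prod_{a\in\mathcal A\cup\mathcal A'}(X-a)$, whose degree is at most $2D$. Then $u^T\psi_a=0$ for all $a\in\mathcal A\cup\mathcal A'$, and $u_1\ne0$ because $1\le a\le N<P$. Thus $zu_1^2=\Sigma u_1^2$, and so $z=\Sigma$.

The medians in Steps 4 and 5 are taken over representatives in $\{0,\dots,P-1\}$, and they deliver this residue to every truthful agent as before. Each iteration uses at most $(4D+1)\lceil\log P\rceil=O(D\log N)$ bits in each direction of each edge. ∎
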